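\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Supercritical Sobolev Cost Law\\ for Weighted Volume Contraction\\ at an Exponentially Stable Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Furtat's theorem on the Sobolev cost of nearly optimal weighted volume contraction when the logarithm of the density must be a Lyapunov function. The flow is assumed to have, on a compact positively invariant region, a smooth Lyapunov function with two-sided quadratic bounds and decay rate $c_0$, and the differential of the reference divergence is assumed nonzero at the interior equilibrium. For the upper bounds, the volume inequality is deduced from Lyapunov decay by a comparison of function values, which treats the known constructions simultaneously. The lower bounds and nonattainment follow from one pointwise gradient inequality. All four parts of the theorem are recovered without invariant-measure duality. In dimension $n$ and for integrability exponent $r>n$, the same calculation extends the sharp cost law from Lyapunov rates $c\le c_0/2$ to $c<(1-n/(2r))c_0$. For finite $r$, an example shows that this factor cannot be increased in general.
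\end{abstract}

\noindent\textbf{Keywords:} Volume contraction, Lyapunov functions, Optimal rates, Sobolev regularity

\section{Introduction}\label{sec:intro}
A flow changes phase-space volume at a rate equal to the divergence of its vector field~\cite{Arnold}. This rate depends on the volume form: multiplying the form by $e^u$ adds the derivative of $u$ along the field. One may therefore look for a potential $u$ that makes the divergence uniformly as negative as possible, and ask how large its derivatives have to be.

Densities were used to certify convergence of almost all trajectories in~\cite{Rantzer01} and to design feedback by convex optimization in~\cite{PPR04}. Contraction of weighted volumes was interpreted geometrically in~\cite{FurtatWeighted} and optimized over finite-dimensional families of densities in~\cite{FurtatDensity}. When all smooth potentials are allowed, the best bound is an extremal time average of the divergence, as in the theory of auxiliary functions~\cite{TGD18} and in ergodic optimization~\cite{Jenkinson19}.

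The closest earlier work is~\cite{Furtat}, where $u$ is also required to be a Lyapunov function with quadratic bounds and decay rate $c$. Suppose that a baseline Lyapunov function with rate $c_0$ exists on the region and that the equilibrium is not a critical point of the divergence. Theorem~3 of that paper states that the optimal volume rate is not attained. It also states that coming within $\eta$ of this rate costs a $W^{2,r}$ norm of exact order $\eta^{n/r-1}$, for $r>n$ and $c\le c_0/2$, and it includes a norm-budget law and a scalar borderline case. Its proof takes the optimal rate from invariant-measure duality. The volume inequality is then checked separately for multiples of the baseline function, for its regularized square root and for the scalar model, the last two by splitting the region into cases. The lower bounds for finite $r$, for $r=\infty$ and for the scalar model are also proved separately.

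We give a shorter proof of the whole theorem under the same hypotheses. The contributions are the following.
\begin{itemize}
\item Section~\ref{sec:rate} obtains the volume inequality as a consequence of Lyapunov decay. Adding two one-line inequalities verifies a family of potentials that contains all three constructions and identifies the optimal rate. Neither duality nor a splitting of the region is needed.
\item Section~\ref{sec:sobolev} derives nonattainment and all lower bounds from one gradient inequality on a cone, and the upper bounds for $r>n$ from one rescaled integral. The scalar borderline upper bound needs only convexity. For $r>n$ the sharp order is obtained in the larger range $c<(1-n/(2r))c_0$, which partly answers the question about higher Lyapunov rates raised in~\cite{Furtat}.
\end{itemize}

The square-root and quadratic potentials, the pointwise estimation of their derivatives, and the idea of testing the volume inequality at distance of order $\eta$ from the equilibrium are due to~\cite{Furtat}. Reshaping a Lyapunov function so that its decay absorbs a prescribed term is a familiar device in control theory, see for instance~\cite{SontagTeel95}. The integration along rays is the first step in the textbook proof of Morrey's inequality~\cite[Section~5.6.2]{Evans}, and its one-dimensional form is used in~\cite{Furtat}. No result of~\cite{Furtat} is assumed below. Section~\ref{sec:example} gives an example limiting the range of $c$, and is not needed for the proof.

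\section{Compatible potentials and the limiting rate}\label{sec:rate}
Let $U$ be an open subset of an oriented $n$-dimensional manifold, $n\ge1$, with a smooth vector field $f$ and a smooth positive volume form $m$. Let $K\subset U$ be compact and positively invariant. We write $f(u)=du[f]$ and $b=\diver_mf$, so that $\diver_{e^um}f=b+f(u)$. The optimal volume rate is
\[
 \lambda_*=\sup_{u\in C^\infty(U)}\inf_K\,[-b-f(u)].
\]
Let $p$ be an equilibrium in the interior of $K$, and let $d$ be the distance to $p$ in a fixed smooth metric. The baseline hypothesis is that some $V\in C^\infty(U)$ satisfies
\begin{equation}\label{eq:base}
 a_0d^2\le V\le A_0d^2,\qquad f(V)\le-c_0V\quad\text{on }K,\qquad a_0,A_0,c_0>0.
\end{equation}

\begin{definition}[\cite{Furtat}]\label{def:compatible}
For $\lambda,c>0$, a potential $u\in C^\infty(U)$ is \emph{compatible with} $(\lambda,c)$ if there are $a_1,A_1>0$, which may depend on $u$, such that
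\begin{equation}\label{eq:compatible}
 a_1d^2\le u\le A_1d^2,\qquad f(u)\le-cu,\qquad b+f(u)\le-\lambda\quad\text{on }K.
\end{equation}
\end{definition}

Both $b-b(p)$ and $dV$ are smooth and vanish at $p$, so they are bounded on $K$ by multiples of $d$. Fix $L_b>0$ with $|b-b(p)|\le L_bd$ on $K$. For $\eta>0$ and $1/2\le\theta\le1$ put
\begin{equation}\label{eq:family}
 B_0=\frac{L_b}{\sqrt{a_0}},\qquad \varepsilon=\frac{\eta}{B_0},\qquad
 Q=1+\frac V{\varepsilon^2},\qquad
 u_{\eta,\theta}=\frac{4\eta}{c_0}\,(Q^\theta-1).
\end{equation}
The function $u_{\eta,\theta}$ is smooth on the neighborhood $\{Q>0\}$ of $K$, and we extend it to $U$ by a cutoff equal to one near $K$. The choice $\theta=1$ gives a multiple of $V$. The choice $\theta=1/2$ gives exactly the square-root potential of~\cite{Furtat},
\begin{equation}\label{eq:root}
 U_\eta=u_{\eta,1/2}=C\bigl(\sqrt{V+\varepsilon^2}-\varepsilon\bigr),\qquad C=4B_0/c_0.
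\end{equation}

\begin{proposition}\label{prop:family}
Under~\eqref{eq:base}, $\lambda_*=-b(p)>0$. For $0<\eta<\lambda_*$ and $1/2\le\theta\le1$, the potential $u_{\eta,\theta}$ is compatible with $(\lambda_*-\eta,\theta c_0)$.
\end{proposition}
\begin{proof}
As a function of $V\in[0,\max_KV]$, the potential $u=u_{\eta,\theta}$ vanishes at zero and has a continuous positive derivative. It therefore inherits quadratic bounds from $V$. On $K$ we have $Q\ge1$ and $f(Q)\le-c_0(Q-1)$, so
\begin{align}
 f(u)&\le-4\eta\theta\,(Q^\theta-Q^{\theta-1})\le-\theta c_0u,\label{eq:decay}\\
 b-b(p)&\le B_0\sqrt V=\eta\sqrt{Q-1}\le\eta Q^\theta=\eta+\tfrac14c_0u.\label{eq:majorant}
\end{align}
Adding these gives $b+f(u)\le b(p)+\eta$. Since $\eta>0$ is arbitrary, $\lambda_*\ge-b(p)$. Equality holds because every derivative along $f$ vanishes at $p$.

For the sign, note that $b(p)=\tr Df(p)$ because $f(p)=0$. The Hessian of $V$ at $p$ is positive definite, so we may choose coordinates in which it is the identity. The function $f(V)+c_0V$ has a local maximum at $p$, and its coordinate Laplacian there is $2\tr Df(p)+nc_0$. Hence $b(p)\le-nc_0/2$.
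\end{proof}

Inequality~\eqref{eq:majorant} contains no derivative of $u$. Once a Lyapunov function is large enough to dominate the excess divergence in this sense, its decay supplies the volume inequality.

\section{Sobolev costs and scalar concentration}\label{sec:sobolev}
By Proposition~\ref{prop:family}, the volume inequality with rate $\lambda_*-\eta$ reads
\begin{equation}\label{eq:gap}
 b-b(p)+f(u)\le\eta.
\end{equation}
Fix a bounded smooth coordinate domain $\Omega$ with $p\in\Omega$ and $\overline\Omega\subset K$. The chart covers $\overline\Omega$ and sends $p$ to $0$, and Sobolev norms are the usual sum norms in this chart. Call $r$ \emph{admissible} if $n<r\le\infty$ or $n=r=1$, and put $n/\infty=0$. For admissible $r$, the space $W^{2,r}(\Omega)$ embeds continuously in $C^1(\overline\Omega)$, see~\cite[Section~5.6]{Evans} for $r>n$. We always use the $C^1$ representative. The proof of the theorem needs the embedding for no other purpose.

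\begin{definition}[\cite{Furtat}]\label{def:cost}
For $0<\eta<\lambda_*$, the cost $\mathfrak C_r(\eta;c,\Omega)$ is the infimum of $\|u\|_{W^{2,r}(\Omega)}$ over smooth potentials compatible on $K$ with $(\lambda_*-\eta,c)$. The budgeted rate $\Lambda_r(R,c;\Omega)$ is the supremum of those $\lambda>0$ for which a smooth potential with $\|u\|_{W^{2,r}(\Omega)}\le R$ is compatible with $(\lambda,c)$. Empty classes give $+\infty$ and $0$, respectively. When $K=\overline\Omega$ and $r$ is admissible, $u\in W^{2,r}(\Omega)$ is \emph{Sobolev compatible} if it satisfies~\eqref{eq:compatible}, the differential inequalities being required almost everywhere.
\end{definition}

We write $X\lesssim Y$ when $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ when the converse also holds. Constants may depend on the fixed data, on $r$ and, outside part~(1) below, on $c$. They never depend on $\eta$, $R$ or $u$. The following statement contains \cite[Theorem~3]{Furtat}, where the two-sided estimates are given for $c\le c_0/2$.

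\begin{theorem}\label{th:main}
Assume~\eqref{eq:base} and $db(p)\ne0$. For $n<r\le\infty$ put
\[
 \gamma=1-\frac nr>0,\qquad c_r=\Bigl(1-\frac n{2r}\Bigr)c_0>\frac{c_0}2.
\]
\begin{enumerate}
\item \textbf{Lower bound and nonattainment.} Let $r$ be admissible and let $B$ be a coordinate ball centered at $p$ with $\overline B\subset K$. There are $k_r,\eta_0>0$ such that, for $0<\eta<\eta_0$, every nonnegative $u\in W^{2,r}(B)$ with $u(p)=0$ that satisfies~\eqref{eq:gap} almost everywhere in $B$ obeys
\begin{equation}\label{eq:lower}
 \|D^2u\|_{L^r(B)}\ge k_r\eta^{n/r-1}.
\end{equation}
For $\eta=0$, inequality~\eqref{eq:gap} has no nonnegative $C^1$ solution near $p$ with $u(p)=0$. Thus neither smooth nor Sobolev compatible potentials attain $\lambda_*$.

\item \textbf{Sharp cost.} For $0<\eta<\lambda_*$, the potential $U_\eta$ is compatible with $(\lambda_*-\eta,c_0/2)$. Both $U_\eta$ and the density $e^{U_\eta}\ge1$ are bounded in $C^1(K)$ uniformly in $\eta$. For $n<r\le\infty$ and small $\eta$,
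\begin{align}
 \mathfrak C_r(\eta;c,\Omega)&\asymp\eta^{n/r-1} &&\text{if }0<c<c_r,\label{eq:sharp}\\
 \mathfrak C_r(\eta;c,\Omega)&\lesssim\eta^{-1} &&\text{if }0<c\le c_0.\label{eq:fullrate}
\end{align}
For $c\le c_0/2$, the upper bound in~\eqref{eq:sharp} is realized by $U_\eta$.

\item \textbf{Norm budgets.} Let $n<r\le\infty$. If $u$ and $\eta$ are as in part~\textup{(1)} and $\|u\|_{W^{2,r}(B)}\le R$, then $\eta\ge(k_r/R)^{1/\gamma}$. For $0<c<c_r$ and large $R$,
\begin{equation}\label{eq:budget}
 \lambda_*-\Lambda_r(R,c;\Omega)\asymp R^{-1/\gamma}.
\end{equation}

\item \textbf{Scalar model.} Let $K=[-\ell,\ell]$, $\Omega=(-\ell,\ell)$, $f=-x+ax^2$ and $m=\mathrm dx$, where $a>0$ and $0<a\ell<1$. Then $\lambda_*=1$, and for $0<c\le1-a\ell$ and small $\eta$,
\begin{equation}\label{eq:scalar}
 \mathfrak C_r(\eta;c,\Omega)\asymp\eta^{1/r-1},\qquad1\le r\le\infty.
\end{equation}
The upper bounds are realized by $U_\eta=C(\sqrt{x^2+\varepsilon^2}-\varepsilon)$ with $C=4a/(1-a\ell)$ and $\varepsilon=\eta/(2a)$. As $\eta\downarrow0$, these potentials tend to $C|x|$ uniformly and in $W^{1,r}$ for $1\le r<\infty$, and the measures $U_\eta''\dd x$ tend weak-* to the atom $2C\delta_0$. The Lipschitz limit has no quadratic upper bound at zero, and no Sobolev compatible potential in $W^{2,1}$ attains $\lambda_*$.
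\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound and nonattainment.} Put $\kappa=|db(0)|/3$ and let $\Sigma$ be the set of unit vectors $e$ with $db(0)e>2\kappa$. Its surface measure $|\Sigma|$ is positive, where counting measure is used if $n=1$. By Taylor's formula there are $L>0$ and $h_0>0$, smaller than the radius of $B$, such that $b(he)-b(0)\ge\kappa h$ and $|f(he)|\le Lh$ for $e\in\Sigma$ and $0<h\le h_0$. Inequality~\eqref{eq:gap} holds everywhere by continuity, so at these points
\begin{equation}\label{eq:cone}
 L\,|Du(he)|\ge\kappa-\eta/h.
\end{equation}
Also $Du(0)=0$, since $u$ has a minimum at $0$. If $\eta=0$, letting $h\downarrow0$ contradicts the continuity of $Du$.

If $0<\eta<\eta_0:=\kappa h_0/2$, take $h=2\eta/\kappa$. For smooth $u$, integration along rays and H\"older's inequality give
\begin{equation}\label{eq:rays}
 \int_\Sigma|Du(he)-Du(0)|\dd e
 \le\int_{|x|<h}\frac{|D^2u|}{|x|^{n-1}}\dd x
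 \le N h^{1-n/r}\|D^2u\|_{L^r(|x|<h)}.
\end{equation}
Here $N$ is the norm of $|x|^{1-n}$ in $L^{r'}(|x|<1)$ with $1/r+1/r'=1$, which is finite for admissible $r$. For nonsmooth $u$, apply~\eqref{eq:rays} to its mollifications. On $\{|x|\le h\}$ their gradients converge uniformly and their Hessians have $L^r$ norm at most $\|D^2u\|_{L^r(B)}$. In either case~\eqref{eq:cone} yields $\kappa|\Sigma|/(2L)\le Nh^{1-n/r}\|D^2u\|_{L^r(B)}$, which is~\eqref{eq:lower}.

\emph{Sharp cost.} Compatibility is given by Proposition~\ref{prop:family}, and the lower bound by part~(1) with $B\subset\Omega$. It remains to estimate $u=u_{\eta,\theta}$ for $0<\eta<\lambda_*$. Since $|dV|\lesssim d\lesssim\sqrt V$, we have $|dQ|\lesssim\eta^{-1}Q^{1/2}$ on $K$. Moreover $|D^2Q|\lesssim\eta^{-2}$ on $\Omega$. The chain rule gives
\[
 |u|\lesssim\eta Q^\theta,\quad |du|\lesssim Q^{\theta-1/2}\quad\text{on }K,
 \qquad |D^2u|\lesssim\eta^{-1}Q^{\theta-1}\quad\text{on }\Omega.
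\]
Each of the first two bounds is the next one multiplied by $\eta Q^{1/2}=(\eta^2+B_0^2V)^{1/2}\lesssim1$. For $\theta=1/2$ this bounds $U_\eta$, and hence $e^{U_\eta}$, in $C^1(K)$. For every $\theta\in[1/2,1]$, using $1+|x/\eta|^2\lesssim Q$ and substituting $x=\eta y$, we obtain
\begin{equation}\label{eq:upper}
 \|u\|_{W^{2,r}(\Omega)}\lesssim\eta^{-1}\|Q^{\theta-1}\|_{L^r(\Omega)}
 \lesssim\eta^{n/r-1}\bigl\|(1+|y|^2)^{\theta-1}\bigr\|_{L^r(\R^n)}.
\end{equation}
The first inequality with $\theta=1$ proves~\eqref{eq:fullrate}. The last norm is finite when $2(1-\theta)>n/r$, that is, when $\theta c_0<c_r$. Taking $\theta=\max\{1/2,c/c_0\}$ proves~\eqref{eq:sharp}.

\emph{Norm budgets.} The first assertion is~\eqref{eq:lower} solved for $\eta$. Write the bound just obtained from~\eqref{eq:upper} as $K_r\eta^{-\gamma}$, and let $R$ be large. For $\eta_+=(K_r/R)^{1/\gamma}$, the potential $u_{\eta_+,\theta}$ is within the budget. For $\eta_-=(k_r/(2R))^{1/\gamma}$, any compatible potential with volume rate at least $\lambda_*-\eta_-$ has norm at least $2R$ by~\eqref{eq:lower}. Thus $\eta_-\le\lambda_*-\Lambda_r\le\eta_+$.

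\emph{Scalar model.} Here $b=-1+2ax$, and $V=x^2$ satisfies~\eqref{eq:base} with $a_0=1$ and $c_0=2(1-a\ell)$. Hence $\lambda_*=1$, and~\eqref{eq:root} with $L_b=2a$ is the stated family. Parts~(1) and~(2) give nonattainment and all of~\eqref{eq:scalar} except the upper bound at $r=1$. The derivative $U_\eta'=Cx/\sqrt{x^2+\varepsilon^2}$ is odd, increasing and bounded by $C$, and it tends pointwise to $C\operatorname{sgn}x$. Therefore, for $0<t\le\ell$,
\[
 \int_{-t}^t|U_\eta''|\dd x=2U_\eta'(t)\uparrow2C\qquad(\eta\downarrow0).
\]
The case $t=\ell$ gives the missing bound. Since $U_\eta''\ge0$ and $t$ is arbitrary, the whole mass $2C$ concentrates at zero. Dominated convergence gives $U_\eta'\to C\operatorname{sgn}x$ in $L^r$ for finite $r$, and $U_\eta(0)=0$ then gives uniform convergence to $C|x|$. This limit is not $O(x^2)$ at zero.
\end{proof}

The endpoint criterion of \cite[Theorem~2]{Furtat} follows from the same comparison as Proposition~\ref{prop:family}. If~\eqref{eq:base} holds and $db(p)=0$, then $b-b(p)\le c_0sV$ on $K$ for large $s$. Adding $f(sV)\le-c_0sV$ shows that $sV$ is compatible with $(\lambda_*,c_0)$. Together with part~(1), this proves that a smooth compatible potential attains $\lambda_*$ exactly when $db(p)=0$.

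\section{An example and interpretation}\label{sec:example}
The number $c_r$ entered the proof as the integrability threshold in~\eqref{eq:upper}. It also has a dynamical meaning. A potential that decays quickly along trajectories must grow quickly away from the equilibrium, and this growth can cost more than the concentration near $p$.

\begin{example}\label{ex:threshold}
Let $\Omega$ be the open unit ball of $\R^n$, $K=\overline\Omega$, $f(x)=-x$ and $m=e^{-x_1}\mathrm dx$. Then $b=-n+x_1$, and $V=|x|^2$ satisfies~\eqref{eq:base} with $c_0=2$. Thus $\lambda_*=n$ and $c_r=2-n/r$.

Let $u$ be compatible with $(n-\eta,c)$, where $0<\eta<1/4$ and $0<c\le2$, and put $v(t)=u(t,0,\dots,0)\ge0$. On $(0,1]$ the volume and decay inequalities become
\[
 v'(t)\ge1-\eta/t,\qquad tv'(t)\ge cv(t).
\]
The first gives $v'\ge1/2$ on $[2\eta,4\eta]$, so $v(4\eta)\ge\eta$. The second makes $t^{-c}v(t)$ nondecreasing, so $v(1)\ge4^{-c}\eta^{1-c}$. For $r>n$ the $W^{2,r}$ norm controls the supremum norm, and hence
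\[
 \eta^{1-c}\lesssim\mathfrak C_r(\eta;c,\Omega).
\]
If $n<r<\infty$ and $c_r<c\le c_0$, then $1-c<n/r-1$, so the order in~\eqref{eq:sharp} fails for this system. At $c=c_0$ its cost has exactly the order $\eta^{-1}$ allowed by~\eqref{eq:fullrate}.
\end{example}

\section{Concluding remarks}
Under the baseline hypothesis and $db(p)\ne0$, the cost theorem rests on two pointwise comparisons. A Lyapunov function that dominates the excess divergence satisfies the volume inequality, by~\eqref{eq:decay} and~\eqref{eq:majorant}. Conversely, by~\eqref{eq:cone}, the gradient of any compatible potential must rise from zero to a fixed size within a distance of order $\eta$. The exponent $n/r-1$ comes from rescaling by $\eta$ in both directions.

For $r>n$ this gives the sharp order for all $0<c<(1-n/(2r))c_0$. For finite $r$, Example~\ref{ex:threshold} excludes a larger factor valid for all systems. The cost at $c=c_r$ for finite $r$ and the critical exponent $r=n\ge2$ are not determined here.

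\end{document}
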